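\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{xcolor}
\usepackage{manyfoot}
\usepackage{booktabs}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Kernel Subset Selection by Counting Edges]{Hardness of Kernel Subset
Selection by Counting Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Subset selection builds a low-discrepancy design by keeping the best
$m$ points of a larger population. Kirk recently proved that this problem is
NP--hard for kernel discrepancies. We give a proof of a few lines, by writing
down a kernel for which a subset has discrepancy at most $1$ exactly when it is
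an independent set of a given graph. The kernel is strictly positive definite,
and the proof works in every fixed dimension. In a separate argument, we use the
same edge count to show that the problem is NP--complete for each of the star,
extreme, periodic and symmetric $L_2$ discrepancies when the dimension is part
of the input.}

\keywords{Quasi-Monte Carlo, Kernel Discrepancy, Subset Selection, NP-Hardness}

\maketitle

\section{Introduction}

\emph{Quasi--Monte Carlo} (QMC) methods estimate an integral by an average over
a finite design, and their accuracy depends on how closely that design imitates
the underlying distribution \cite{DicPil10}. The mismatch is measured by a
\emph{discrepancy}. We are concerned with the kernel discrepancies of
\cite{hickernell1998}, which are instances of the maximum mean discrepancy
\cite{gretton2006} with the uniform distribution as the target.

As usual, a symmetric function $k$ is a \emph{positive definite kernel} if
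$\sum_{i,j}c_ic_jk(\by_i,\by_j)\ge 0$ for all distinct points
$\by_1,\dots,\by_n$ and all real $c_1,\dots,c_n$. It is \emph{strictly} positive
definite if equality forces every $c_i$ to vanish.

\begin{definition}[Kernel Discrepancy]
Let $k$ be a bounded, Borel measurable, positive definite kernel on $[0,1]^d$.
The discrepancy $D_2^k(P_m)\ge0$ of an $m$-point set $P_m\subset[0,1]^d$ is
given by
\begin{equation}\label{eq:disc}
D_2^k(P_m)^2:=\iint k(\bx,\by)\dd\bx\dd\by
-\frac2m\sum_{\bX\in P_m}\int k(\bX,\by)\dd\by
+\frac1{m^2}\sum_{\bX,\bX'\in P_m}k(\bX,\bX'),
\end{equation}
where each integral is over $[0,1]^d$.
\end{definition}

\subsection{The Subset Selection Problem}

One way to obtain a good design is to extract it from a larger pool of
candidates. This approach, called \emph{subset selection}, was developed for the
$L_\infty$ star discrepancy in \cite{cle22} and for kernel discrepancies in
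\cite{chen25}. Its decision version reads as follows.

\begin{center}
\begin{minipage}{0.8\linewidth}
\itshape
Given a population $P_N=\{\bX_i\}_{i=1}^N\subset[0,1]^d$, an integer
$1\le m\le N$, a threshold $\tau>0$ and a positive definite kernel $k$, decide
whether
\begin{equation}\label{eq:problem}
\min_{P_m\subset P_N,\ |P_m|=m}D_2^k(P_m)\le\tau .
\end{equation}
\end{minipage}
\end{center}

Coordinates and thresholds are rational and written in binary. The kernel may be
supplied as an explicit formula, or through the finitely many values and
integrals needed in \eqref{eq:disc}. Our proof applies under either convention.

The $L_\infty$ analogue of \eqref{eq:problem} was shown to be NP--hard in
\cite{cle22}. Hardness for kernel discrepancies was conjectured in
\cite[Conjecture 5.1]{chen25}, where clique problems are also mentioned, and
Kirk \cite[Theorem 1]{kirk26} proved that \eqref{eq:problem} is NP--hard. His
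proof starts from cardinality-constrained convex quadratic 0-1 programming. It
shifts and factors the matrix of the program, inverts the factor to account for
the linear term, and then builds a feature map with prescribed values and a
prescribed integral.

Earlier, Joshi, Kommaraju, Phillips and Venkatasubramanian
\cite[Theorem A.2]{joshi10} gave a short hardness proof for a neighboring
problem, in which the target is the empirical distribution of $P_N$ and the
threshold is $0$. They use the linear kernel to encode the partition of a list
of integers into two halves of equal size and equal sum. Their idea can be
adapted to \eqref{eq:problem}, and it has the merit of using one fixed kernel.
The adaptation needs the equal-size variant of \textsc{Partition} with distinct
integers, a rescaling into $[0,1]$ with mean $1/2$, and a gap estimate to make
$\tau$ positive. It gives only weak NP--hardness, for a kernel of rank one.

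\subsection{Our Contribution}

In Section~\ref{sec:hard} we prove Kirk's theorem directly from
\textsc{Independent Set}. The kernel takes three values, both integral terms of
\eqref{eq:disc} vanish, and the threshold is always $1$. No matrix is factored
or inverted, no feature map is built, and there are no input numbers to prepare
or rescale. Section~\ref{sec:classical}, which is not needed for Kirk's theorem,
treats four classical $L_2$ discrepancies. We are not aware of an earlier
hardness proof for these.

The ingredients have precedents. That the integrals do not see the values of a
kernel on a finite population is already used in \cite{kirk26}. Detecting
cliques or independent sets by a quadratic form goes back at least to Motzkin
and Straus \cite{motzkin65}. In subset selection, \textsc{Independent Set} has
been encoded by diagonally dominant similarity matrices for Solow--Polasky
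diversity \cite{emmerich26a}, and by an objective affine in the number of
selected edges for Riesz energy; see \cite[Appendix B.7]{emmerich26b} and the
references there. Our observation is that, once the integrals are made to
vanish, such an edge count is the entire proof.

\section{Kernel Subset Selection is NP--Hard}\label{sec:hard}

The only outside result we use is the NP--completeness of
\textsc{Independent Set} \cite{karp72,garey79}: given a simple graph $G$ on $N$
vertices and an integer $1\le m\le N$, decide whether some $m$ vertices span no
edge. We write $e(S)$ for the number of edges with both ends in a vertex set
$S$.

\begin{theorem}[Kirk \cite{kirk26}]\label{thm:main}
The decision problem \eqref{eq:problem}, with inputs $P_N$, $m$, $\tau$ and $k$,
is NP--hard.
\end{theorem}

\begin{proof}
Fix any $d\ge1$. Given $(G,m)$, identify the vertices of $G$ with the points
$\bX_i=(i/N,0,\dots,0)\in[0,1]^d$, $1\le i\le N$. Set $\tau:=1$ and, for
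$\bx,\by\in[0,1]^d$,
\[
k(\bx,\by):=
\begin{cases}
m & \text{if } \bx=\by,\\
1/N & \text{if } \{\bx,\by\} \text{ is an edge of } G,\\
0 & \text{otherwise.}
\end{cases}
\]
These data can be written down in polynomial time. The matrix of $k$ at any
finite set of distinct points is symmetric and strictly diagonally dominant,
since its diagonal entries are $m\ge1$ and the other entries of a row are
nonnegative with sum at most $(N-1)/N$. Hence $k$ is strictly positive definite.

For every $\bx$, the function $k(\bx,\cdot)$ vanishes outside a finite set, so
all integrals in \eqref{eq:disc} are zero. Every $m$-point subset
$P_m\subset P_N$ therefore satisfies
\[
D_2^k(P_m)^2=\frac1{m^2}\left(m\cdot m+\frac{2e(P_m)}{N}\right)
=1+\frac{2e(P_m)}{Nm^2}.
\]
Thus $D_2^k(P_m)\le1$ if and only if $P_m$ is an independent set of $G$.
\end{proof}

The proof gives hardness in every fixed dimension, with $\tau=1$ and with $k$
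strictly positive definite. All numerators and denominators in the instance are
at most $N$, so the hardness is strong. Since $m$ is unchanged and
\textsc{Independent Set} is W[1]--hard with parameter $m$ \cite{downey95}, so is
\eqref{eq:problem}.

The same value of $D_2^k(P_m)$ results if the discrepancy is defined as the
worst-case integration error over the unit ball of the reproducing kernel
Hilbert space of $k$. Indeed, each function in that space is the pointwise limit
of a sequence of finitely supported functions, so it has countable support and
integral zero. The worst-case error is then the norm of
$\frac1m\sum_{\bX\in P_m}k(\cdot,\bX)$, whose square is the sum computed above.

\section{Classical $L_2$ Subset Selection is NP--Complete}\label{sec:classical}

The kernel above, like the one in \cite{kirk26}, is discontinuous and depends on
the instance. In QMC practice one fixes a product kernel
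$k(\bx,\by)=\prod_{\ell=1}^d\kappa(x_\ell,y_\ell)$ in advance.
Table~\ref{tab:kernels} lists four standard positive definite choices of
$\kappa$ (see \cite{cle25}), along with the quantities
\[
h(x):=\int_0^1\kappa(x,y)\dd y,\qquad
(p,q,r):=\bigl(\kappa(\tfrac14,\tfrac14),\,\kappa(\tfrac14,\tfrac12),\,
\kappa(\tfrac12,\tfrac12)\bigr),\qquad \rho:=\frac{pr}{q^2}.
\]
In each case $p,q,r>0$ and $\rho>1$.

\begin{table}[h]
\caption{Four classical $L_2$ discrepancies.}\label{tab:kernels}
\begin{tabular}{@{}lllll@{}}
\toprule
Discrepancy & $\kappa(x,y)$ & $h(x)$ & $(p,q,r)$ & $\rho$\\
\midrule
Star & $1-\max(x,y)$ & $(1-x^2)/2$ & $(3/4,\,1/2,\,1/2)$ & $3/2$\\
Extreme & $\min(x,y)-xy$ & $x(1-x)/2$ & $(3/16,\,1/8,\,1/4)$ & $3$\\
Periodic & $1/2-|x-y|+(x-y)^2$ & $1/3$ & $(1/2,\,5/16,\,1/2)$ & $64/25$\\
Symmetric & $(1-2|x-y|)/4$ & $x(1-x)/2$ & $(1/4,\,1/8,\,1/4)$ & $4$\\
\bottomrule
\end{tabular}
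\end{table}

With the kernel fixed, the graph must be stored in the points. We use points
whose coordinates take two values, a device borrowed from the $L_\infty$
reductions in \cite{gnewuch09,cle22}.

\begin{theorem}\label{thm:classical}
Fix one of the discrepancies in Table~\ref{tab:kernels}. The decision problem
\eqref{eq:problem}, with inputs $d$, $P_N$, $m$ and $\tau$, is NP--complete.
\end{theorem}

\begin{proof}
By the table, \eqref{eq:disc} can be evaluated exactly in polynomial time at
rational points and compared with $\tau^2$. Hence the problem is in NP.

Let $(G,m)$ be an instance of \textsc{Independent Set} on the vertices
$1,\dots,N$. Let $A_i$ consist of the edges at $i$ together with
$N-\deg(i)\ge1$ new symbols used for no other vertex. Then $|A_i\cap A_j|$
equals $N$ if $i=j$, equals $1$ if $i$ and $j$ are adjacent, and equals $0$
otherwise. Put $d:=N^2$ and identify $\bigcup_iA_i$ with a subset of
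$\{1,\dots,d\}$. Let $\bX_i$ have coordinate $1/2$ at the positions in $A_i$ and
$1/4$ elsewhere. The new symbols make these points distinct.

Writing $s=|A_i\cap A_j|$ and $\gamma:=q^{2N}p^{d-2N}$, we have
\[
k(\bX_i,\bX_j)=r^s q^{2N-2s}p^{d-2N+s}=\gamma\rho^s .
\]
The double integral in \eqref{eq:disc} is $C:=(\int_0^1h)^d$, and each single
integral is $b:=h(1/2)^Nh(1/4)^{d-N}$. So, for $P_m=\{\bX_i:i\in S\}$ with
$|S|=m$,
\begin{equation}\label{eq:affine}
D_2^k(P_m)^2=\alpha+\beta\,e(S),
\end{equation}
where
\[
\alpha:=C-2b+\frac{\gamma(\rho^N+m-1)}{m},\qquad
\beta:=\frac{2\gamma(\rho-1)}{m^2}>0 .
\]
These rational numbers have $O(N^2)$ bits and are computable in polynomial time.
They depend only on $N$ and $m$, so \eqref{eq:affine} for the edgeless graph
shows that $\alpha\ge0$.

To obtain a rational threshold, let $M:=\lceil(\alpha+3)/\beta\rceil$ and
$\tau:=(\lfloor M\sqrt\alpha\rfloor+1)/M>0$. This takes polynomial time, because
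$\lfloor M\sqrt\alpha\rfloor$ is the integer square root of
$\lfloor M^2\alpha\rfloor$. Since $\sqrt\alpha<\tau\le\sqrt\alpha+1/M$,
\[
\alpha<\tau^2\le\alpha+\frac{2\sqrt\alpha+1}{M}
\le\alpha+\frac{\alpha+2}{M}<\alpha+\beta .
\]
By \eqref{eq:affine}, $D_2^k(P_m)\le\tau$ if and only if $e(S)=0$.
\end{proof}

\section{Discussion}

The pairwise term of a kernel discrepancy can count the edges inside a subset,
and this alone makes subset selection hard. The integral terms only have to be
the same for all subsets. They are zero in Theorem~\ref{thm:main}, and they are
constant by symmetry in Theorem~\ref{thm:classical}.

Theorem~\ref{thm:main} fixes the dimension and lets the kernel vary, whereas
Theorem~\ref{thm:classical} fixes the discrepancy and lets the dimension grow.
Neither determines the complexity of subset selection for a classical
discrepancy in a fixed dimension, such as the $L_2$ star discrepancy in the
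plane.

\end{document}
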